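\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Sk}{\operatorname{Sk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\defeq}{\triangleq}

\title{A Short Proof of R\'enyi Differential Privacy\\for the Skellam Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Agarwal, Kairouz and Liu that the Skellam mechanism has the R\'enyi differential privacy of the Gaussian mechanism, up to a lower order term. The original argument applies sharp estimates for ratios of Bessel functions in six separate cases. Ours starts from the Poisson mass function, treats all outputs at once, and comes down to one linear differential inequality in the noise variance. It covers the full range of parameters and gives smaller constants in the error term.
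\end{abstract}

\section{Introduction} \label{sec:introduction}

Skellam noise, the difference of two independent Poisson variables, is a convenient source of privacy in federated learning. It is integer valued, as secure aggregation requires, and independent shares of it add up to noise of the same kind. Its use in learning rests on the main theorem of Agarwal, Kairouz and Liu~\cite[Theorem 3.5]{akl}: for integer sensitivity $\Delta$, variance $\mu>0$ and any integer $\alpha>1$, the Skellam mechanism satisfies $(\alpha,\varepsilon(\alpha))$ R\'enyi differential privacy (RDP) with
\begin{equation} \label{eq:akl}
\varepsilon(\alpha) \le \frac{\alpha\Delta^2}{2\mu} + \min\left(\frac{(2\alpha-1)\Delta^2+6\Delta}{4\mu^2},\ \frac{3\Delta}{2\mu}\right).
\end{equation}
The first term is the RDP of the Gaussian mechanism, which takes a few lines to compute~\cite{mironov}. The proof of \eqref{eq:akl} is much longer, for two reasons. (a) Used directly, the classical bounds on ratios of Bessel functions leave an error of order $\Delta/\mu$. The proof therefore imports the finer bounds of Ruiz-Antol\'in and Segura~\cite[Theorem 5]{ras}, which are obtained by iterating a Riccati equation and verifying that its characteristic roots are monotone. (b) These bounds are stated for nonnegative orders, so the proof divides the outputs into six ranges and estimates each one separately.

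\medskip\noindent\textbf{Our contributions}\hspace{0.5em}
We prove \eqref{eq:akl} without either step, and with smaller constants (Theorem~\ref{thm:main}). Let $g_k$ be the logarithm of the ratio of two consecutive Skellam probabilities. The privacy analysis needs only the differences $g_{k+m}-g_k$, so there is no need to approximate any single $g_k$ well. As a function of $\mu$, such a difference satisfies a \emph{linear} differential inequality in which $k$ does not appear. This inequality improves a crude bound with error $O(1/\mu)$ to one with error $O(1/\mu^2)$. Everything it requires follows from the conditional means and covariance of two Poisson variables given their difference. We use no outside result beyond calculus.

\medskip\noindent\textbf{Related work}\hspace{0.5em}
The scalar Skellam mechanism is due to Valovich and Ald\`a~\cite{va}. The proof in~\cite{akl} is the only earlier proof of \eqref{eq:akl} that we know of. We keep its outer step, which reduces the theorem to a pointwise bound on a quantity $\Phi$ and expands $\Phi$ as a telescoping sum. Bao et al.~\cite[Theorem 3]{bao} prove the bound $(1.09\alpha+0.91)\Delta^2/(2\mu)$ for real $1<\alpha<1+\mu/\Delta$. This has a larger leading term and a restricted range, so it does not imply \eqref{eq:akl}.

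The three facts in Lemma~\ref{lemma:facts} are classical, and we reprove them so that the whole argument is visible. They are the Tur\'an inequality of Thiruvenkatachar and Nanjundiah~\cite{tn}, the ratio bounds of Amos type that follow from it~\cite{amos,segura11}, and the logarithmic form of the Riccati equation for Bessel ratios~\cite[Eq.~(10)]{ras}. The conditional law from which we derive them is the Bessel distribution studied by Yuan and Kalbfleisch~\cite{yk}, and reading inequalities off its moments is a known device. Shvets~\cite[Lemma B.1]{shvets} also brackets the Skellam likelihood ratio using Poisson integration by parts.

The new step is Lemma~\ref{lemma:increment}. The closest work is that of Segura~\cite{segura21}, who analyzes a differential equation for the double ratio $e^{g_k-g_{k+1}}$ through the roots of a cubic. The case $m=1$ of the lemma is also similar in spirit to the discrete Li--Yau estimates of Dier, Kassmann and Zacher~\cite{dkz}, with $\mu$ in the role of time.

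\section{Preliminaries} \label{sec:prelim}

Fix any symmetric notion of neighboring datasets. The $\ell_p$ sensitivity $\Delta_p$ of a query $f$ is the largest value of $\|f(D)-f(D')\|_p$ over neighbors $D,D'$. For scalar queries we write $\Delta$.

\begin{definition}[R\'enyi Differential Privacy~\cite{mironov}]
For $\alpha>1$ and positive mass functions $P,Q$ on a countable set, let
\[
D_\alpha(P,Q) \defeq \frac{1}{\alpha-1}\log\sum_x \frac{P(x)^\alpha}{Q(x)^{\alpha-1}}.
\]
We call a mechanism $M$ $(\alpha,\varepsilon)$-RDP when $D_\alpha(M(D),M(D'))\le\varepsilon$ for all neighbors $D,D'$.
\end{definition}

For product distributions the sum factorizes, so $D_\alpha$ is additive over independent coordinates.

\section{The Skellam Mechanism} \label{sec:skellam}

Throughout, $\mu>0$, and $A,B$ are independent Poisson variables of mean $\mu/2$. Their joint mass function is
\[
w(a,b) \defeq e^{-\mu}\,\frac{(\mu/2)^{a+b}}{a!\,b!},
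\]
which we take to be zero when $a$ or $b$ is negative.

\begin{definition}[Skellam Distribution and Mechanism]
For $\Delta\in\Z$, let $\Sk_{\Delta,\mu}$ be the law of $\Delta+A-B$. The Skellam mechanism with variance $\mu$ adds an independent sample from $\Sk_{0,\mu}$ to each coordinate of a query $f(D)\in\Z^d$.
\end{definition}

For every $k\in\Z$ we write
\[
p_k \defeq P(A-B=k)=\sum_{a-b=k}w(a,b), \qquad g_k \defeq \log\frac{p_{k-1}}{p_k}.
\]
Clearly $p_k=p_{-k}>0$. The sum $e^{\mu}p_k$ is an everywhere convergent power series in $\mu$. It is the series defining the modified Bessel function $I_k(\mu)$, so our definition agrees with that of~\cite{akl}. Primes denote derivatives in $\mu$.

\subsection{Accounting via R\'enyi Differential Privacy}

Our main result is the following.

\begin{theorem} \label{thm:main}
For every integer $\alpha>1$, integer sensitivity $\Delta\ge0$ and variance $\mu>0$, the Skellam mechanism is $(\alpha,\varepsilon(\alpha))$-RDP with
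\begin{equation} \label{eq:main}
\varepsilon(\alpha) = \frac{\alpha\Delta^2}{2\mu} + \min\left(\frac{\alpha\Delta^2+4\Delta}{4\mu^2},\ \frac{\Delta}{\mu}\right).
\end{equation}
\end{theorem}

Each entry of this minimum is at most the corresponding entry in \eqref{eq:akl}, so Theorem~\ref{thm:main} contains the theorem of~\cite{akl}. The multi-dimensional version~\cite[Corollary 3.6]{akl} improves in the same way.

\begin{corollary} \label{cor:multidim}
For every integer $\alpha>1$, the Skellam mechanism on $\Z^d$ is $(\alpha,\varepsilon(\alpha))$-RDP with
\[
\varepsilon(\alpha) = \frac{\alpha\Delta_2^2}{2\mu} + \min\left(\frac{\alpha\Delta_2^2+4\Delta_1}{4\mu^2},\ \frac{\Delta_1}{\mu}\right).
\]
\end{corollary}

\begin{proof}
Fix neighbors $D,D'$, apply \eqref{eq:main} to coordinate $i$ with $\Delta=|f(D)_i-f(D')_i|$, and sum over $i$. A sum of minima is at most the minimum of the sums.
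\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

If $p_k$ were proportional to the Gaussian density $e^{-k^2/2\mu}$, then $g_{k+m}-g_k$ would equal $m/\mu$. The next lemma says that Skellam noise exceeds this value by very little. We first deduce the theorem from it, and prove it in Section~\ref{sec:lemma}.

\begin{lemma} \label{lemma:increment}
For all $k\in\Z$, all integers $m\ge0$ and all $\mu>0$,
\[
g_{k+m}-g_k \le \frac{m}{\mu} + \min\left(\frac{m+2}{2\mu^2},\ \frac1\mu\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The noise is symmetric and \eqref{eq:main} increases with $\Delta$. After translating and reflecting the output, it therefore suffices to show that $D_\alpha(\Sk_{-\Delta,\mu},\Sk_{0,\mu})\le\varepsilon(\alpha)$. For $x\in\Z$, set
\[
\Phi_x \defeq \log\frac{p_x}{p_{x+\alpha\Delta}} - \alpha\log\frac{p_x}{p_{x+\Delta}}
= \sum_{i=1}^{\alpha\Delta} g_{x+i} - \alpha\sum_{i=1}^{\Delta} g_{x+i}
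= \sum_{j=1}^{\alpha-1}\sum_{i=1}^{\Delta}\left(g_{x+i+j\Delta}-g_{x+i}\right).
\]
Apply Lemma~\ref{lemma:increment} to each term, with $m=j\Delta$. There are $(\alpha-1)\Delta$ terms and the average value of $m$ is $\alpha\Delta/2$, so
\[
\Phi_x \le (\alpha-1)\Delta\left(\frac{\alpha\Delta}{2\mu} + \min\left(\frac{\alpha\Delta+4}{4\mu^2},\ \frac1\mu\right)\right) = (\alpha-1)\,\varepsilon(\alpha).
\]
Since $\sum_x p_{x+\alpha\Delta}=1$, we conclude that
\[
\sum_{x\in\Z}\frac{p_{x+\Delta}^{\alpha}}{p_x^{\alpha-1}} = \sum_{x\in\Z} p_{x+\alpha\Delta}\,e^{\Phi_x} \le e^{(\alpha-1)\varepsilon(\alpha)}. \qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lemma:increment}} \label{sec:lemma}

We need three classical facts. They hold for $k$ of either sign, which is why no cases arise.

\begin{lemma} \label{lemma:facts}
For all $k\in\Z$ and $\mu>0$,
\[
\textup{(i)}\ \ g_k\le g_{k+1}, \qquad
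\textup{(ii)}\ \ \sinh g_k\le\frac{k}{\mu}\le\sinh g_{k+1}, \qquad
\textup{(iii)}\ \ g_k'=\frac{2k-1}{\mu}-2\sinh g_k.
\]
\end{lemma}

\begin{proof}
Let $\E_k$ denote expectation given $A-B=k$. We have $a\,w(a,b)=\frac\mu2 w(a-1,b)$ and $b\,w(a,b)=\frac\mu2 w(a,b-1)$, and hence $ab\,w(a,b)=\frac{\mu^2}{4}w(a-1,b-1)$. Summing over $a-b=k$ and dividing by $p_k$ gives
\[
\E_k[A]=\frac\mu2\,e^{g_k}, \qquad \E_k[B]=\frac\mu2\,e^{-g_{k+1}}, \qquad \E_k[AB]=\frac{\mu^2}{4}.
\]

(i) The conditional covariance of $A$ and $B$ is $\frac{\mu^2}{4}(1-e^{g_k-g_{k+1}})$. Because $A=B+k$, it is also the conditional variance of $B$, so it is nonnegative.

(ii) From $\E_k[A-B]=k$ we get $k/\mu=\frac12(e^{g_k}-e^{-g_{k+1}})$. By (i), this lies between $\sinh g_k$ and $\sinh g_{k+1}$.

(iii) We have $\mu\,w'(a,b)=(a+b-\mu)\,w(a,b)$. Differentiating the series for $p_k$ term by term gives $\mu(\log p_k)'=\E_k[A+B]-\mu$. Therefore
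\[
\mu g_k' = \E_{k-1}[2B+k-1]-\E_k[2A-k] = 2k-1+\mu e^{-g_k}-\mu e^{g_k}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:increment}]
Fix $k$ and $m$, and regard $h\defeq g_{k+m}-g_k$ as a function of $\mu$. Since $h\ge0$ by (i) and $\sinh$ has slope at least $1$ everywhere, we have $h\le\sinh g_{k+m}-\sinh g_k$. Thus (ii) and (iii) give, respectively,
\begin{equation} \label{eq:two}
h\le\frac{m+1}{\mu} \qquad\text{and}\qquad h'\le\frac{2m}{\mu}-2h.
\end{equation}
The first inequality is one of the two bounds claimed. The other says that $G\defeq\mu^2h-m\mu$ is at most $(m+2)/2$. By \eqref{eq:two} we have $\mu h\le m+1$ and $\mu^2h'\le-2G$, so
\[
G' = 2\mu h+\mu^2h'-m \le m+2-2G.
\]
Hence $e^{2\mu}\left(G-\frac{m+2}{2}\right)$ is nonincreasing in $\mu$. It is nonpositive for $0<\mu\le1$, because $G=\mu(\mu h-m)\le\mu$. It is therefore nonpositive for all $\mu>0$.
\end{proof}

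\section{Application to Federated Learning} \label{sec:fl}

In the protocol of~\cite{akl}, each of $n$ clients scales its update by $s>0$, rounds it to an integer vector and adds Skellam noise of variance $s^2\mu/n$. Secure aggregation reveals only a modular reduction of the sum. The guarantee of~\cite[Corollary 4.1]{akl} takes the following form.

\begin{corollary}
Suppose the sum of the rounded updates has $\ell_1$ and $\ell_2$ sensitivities at most $s\Delta_1$ and $s\Delta_2$. Then, for every integer $\alpha>1$, the noisy sum is $(\alpha,\varepsilon(\alpha))$-RDP with
\[
\varepsilon(\alpha) = \frac{\alpha\Delta_2^2}{2\mu} + \min\left(\frac{\alpha\Delta_2^2}{4s^2\mu^2}+\frac{\Delta_1}{s^3\mu^2},\ \frac{\Delta_1}{s\mu}\right).
\]
\end{corollary}

\begin{proof}
Sums of independent Poisson variables are Poisson, so the total noise in each coordinate has law $\Sk_{0,s^2\mu}$. Now apply Corollary~\ref{cor:multidim}.
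\end{proof}

\section{Conclusion} \label{sec:conclusion}

We have derived the RDP guarantee of the Skellam mechanism from three conditional Poisson moments and one linear differential inequality, with no sharp Bessel estimates and no case analysis. As in~\cite{akl}, the order $\alpha$ is an integer. Here this is needed only to compare with the shifted mass function $p_{x+\alpha\Delta}$. It would be interesting to find an equally short argument that gives \eqref{eq:main} for all real $\alpha>1$.

\end{document}
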